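# Sampling Limits for Estimating the Efficient Frontier of a Bicriteria Model with Disruptions

Claude

*Autonomous unpublished manuscript*

We study how many observations are needed to estimate, within additive error $\eta$, the least risk attainable at a given cost in a $T$-period convex model with one random disruption. The distribution of the disruption's time is known, and its magnitude can be sampled conditionally on any period. Suppose each period has $n$ decision variables in a compact set, and $m$ rows, including cost, couple the periods. We show that randomized stratification needs $\tilde O(mn^2/\eta^3)$ observations, whatever the horizon and the distribution of the time. We prove a lower bound for all adaptive procedures that matches this up to logarithmic factors, provided $m\ge9$, $n\ge5$ and $\eta\le c/\log^2m$ for an absolute constant $c$. For a uniformly distributed time, fixed $m\ge2$ and $n$, and small $\eta$, the worst-case requirement is not monotone in $T$. Up to logarithmic factors, it grows linearly until $T$ is of order $m/\eta$ and then falls by a factor of at least $1/\eta$. With two disruptions whose joint law may depend on the pair of periods, order $T$ observations can be necessary. The upper bound concerns the height of the frontier; it supplies neither an operating plan nor a fast algorithm.

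Key words: programming, stochastic: probabilistic constraints; simulation: stratified sampling; programming: multiple criteria; sample complexity

---

## 1. Introduction

A decision maker who faces a possible disruption may want to know how much protection a budget can buy before committing to it. The efficient frontier of cost and risk answers this question. When disruptions can only be simulated, the frontier must be estimated, and the number of simulations becomes a concern.

Rengarajan, Dimitrov and Morton (2013), henceforth RDM, approximate this frontier by constraint sampling stratified on the time of the disruption. Let $p_t$ be the probability that the disruption falls in period $t$. They obtain a plan with expected risk at most $\epsilon$ from about $n(\sum_t\sqrt{p_t})^2/\epsilon$ observations. For geometric $p$ this budget stays bounded as $T$ grows, a saving of order $T$ over the bound for naive sampling. For uniform $p$ their bound shows no saving.

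We ask how far the saving can go when the target is the frontier itself. This calls for a different guarantee from that of RDM, who certify a plan's risk but not its distance from the frontier. We require an estimate of the optimal risk that is accurate on both sides, and we do not require a plan. The following example shows that the distinction matters.

> **Example 1.** A firm can afford a unit of emergency stock in half of its $T$ periods. A disruption occurs in a uniformly random period $t$, and it exhausts the regular stock with unknown probability $q_t$. The least risk is $1/T$ times the sum of the $T/2$ smallest $q_t$. Choosing the periods to protect requires looking at a constant fraction of them. The least risk, however, is a trimmed mean, which we can estimate by studying a few randomly chosen periods.

The general model lacks the simplicity of this example. Its risk is nonconvex and discontinuous, its coupling rows must hold exactly, and its periods may differ arbitrarily in probability and in scale.

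### 1.1. Related Work

Calafiore and Campi (2005) bound the expected risk of a sampled convex program, and Campi and Garatti (2011) allow sampled constraints to be discarded. Schildbach et al. (2013) replace the dimension by the rank of each chance constraint. Luedtke and Ahmed (2008) give confidence bounds on the optimal value, and Rengarajan and Morton (2009) estimate the frontier from an empirical distribution. None of these gives a two-sided guarantee with a budget independent of the number of periods.

That a value can be easier to estimate than a solution is known in other settings. Guigues et al. (2017) show this for convex stochastic programs with favorable geometry, and Kong and Valiant (2018) for linear prediction. The work closest to our upper bound is the composition lemma of Blum and Hu (2018). They estimate the error of the best classifier on equally weighted blocks that share one budget, by sampling blocks and relaxing the budget multiplicatively. We allow arbitrary weights and several exactly enforced rows, and we determine the worst-case cost of doing so. Dubois-Taine et al. (2026) give a stochastic algorithm for separable programs whose blocks are accessed through exact conjugate oracles.

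Our proofs use several established ideas. The upper bound uses the duality-gap estimate of Aubin and Ekeland (1976), a form of facial reduction (Borwein and Wolkowicz 1981), and multilevel Monte Carlo (Giles 2008). The lower bounds use polynomial secret sharing (Shamir 1979), moment matching (Cai and Low 2011), and the fact that codes with large dual distance are hard to test (Bogdanov et al. 2002, Ben-Sasson et al. 2005). We know of no earlier horizon-free bound, or matching lower bound, for the model considered here.

### 1.2. Main Contributions

Throughout, $c$ and $C$ denote positive absolute constants, and $\tilde O$ hides logarithmic factors.

1. For one disruption with known $p$, we estimate a point of the frontier from $\tilde O(mn^2/\eta^3)$ observations. The bound involves no Lipschitz constant, diameter or constraint qualification.

2. For $m\ge9$, $n\ge5$ and $\eta\le c/\log^2m$, we show that no adaptive procedure improves this worst-case bound by more than logarithmic factors. Thus both the square in $n$ and the cube in $1/\eta$ are necessary.

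3. For uniform $p$, we locate the horizon at which stratification begins to pay. If $m\ge2$, $C\le T\le cm/\eta$ and $\eta\le c/\log(2nT)$, naive sampling is already optimal in the worst case, up to logarithmic factors. If $T\ge6(m+1)/\eta$, then $\tilde O(mn/\eta^2)$ observations suffice.

4. We show that no horizon-free bound holds for deterministic allocations, for naive sampling, or for procedures that must return a near-optimal plan. Nor does one hold for two disruptions with pair-dependent magnitudes.

Section 2 sets up the problem. Section 3 gives the upper bound and Section 4 the lower bounds. Section 5 treats two disruptions, and Section 6 concludes. All proofs are in the supplement that follows the references.

## 2. A Model with a Single Disruption

### 2.1. Formulation and Assumptions

We fix a cost level in the bicriteria model of RDM and count the cost as one of the coupling rows. The height of the frontier at that level is

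$$
R=\min_{x\in X}\ \sum_{t=1}^Tp_tV_t(x_t),\qquad V_t(x_t)=\mathbb P\big(f_t(x_t,\tilde\delta_t)>0\big), \tag{1}
$$

where

$$
X=\Big\{x:\ \sum_{t=1}^Tg_t(x_t)\le b,\quad x_t\in D_t,\ t=1,\dots,T\Big\},\qquad b\in\mathbb R^m .
$$

Here $p_t>0$, $\sum_tp_t=1$, and $\tilde\delta_t$ is the magnitude of a disruption that occurs in period $t$.

**Assumption 1.** Each $D_t\subset\mathbb R^n$ is compact and convex. The components of $g_t$ and the functions $f_t(\cdot,\delta)$ are continuous and convex on $D_t$. The set $X$ is nonempty.

By Fatou's lemma $V_t$ is lower semicontinuous, so the minimum in (1) is attained. As is customary, we take all sample-dependent quantities to be measurable.

We call the data $(p,b,(D_t,g_t,f_t)_t)$ a *structure*. A *procedure with budget $M$* knows the structure but not the laws of the magnitudes. At most $M$ times, it names a period $t$ and receives an independent copy of $\tilde\delta_t$. Its choices may be randomized and may depend on earlier observations. It then reports a number $\hat R$. For $0<\eta\le1/2$, the procedure is *$\eta$-accurate* if

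$$
\mathbb P\big(|\hat R-R|\le\eta\big)\ge3/4\quad\text{for all laws of }\tilde\delta_1,\dots,\tilde\delta_T .
$$

### 2.2. Naive Sampling

A *naive* procedure draws its periods independently from $p$ and observes one magnitude for each draw. The following baseline follows from the standard argument for discarded constraints; compare Campi and Garatti (2011).

**Theorem 1.** *Under Assumption 1, there is a naive $\eta$-accurate procedure with budget $CnT\eta^{-2}\log(2nT/\eta)$.*

## 3. Randomized Stratification

### 3.1. A Horizon-Free Bound

Call period $t$ *heavy* if $p_t>\eta/(6m+6)$, and *light* otherwise. The number $H$ of heavy periods is less than $(6m+6)/\eta$. Write $\Lambda=\log(2mn/\eta)$.

**Theorem 2.** *Under Assumption 1, there is an $\eta$-accurate procedure with budget*

$$
C\,\frac{n(m+nH)}{\eta^2}\,\Lambda^4\;=\;O\!\left(\frac{mn^2}{\eta^3}\,\Lambda^4\right).
$$

*It chooses its periods before making any observation, from a distribution that depends only on $p$, $m$, $n$ and $\eta$.*

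Since the design does not depend on $b$, the same observations serve every cost level. Taking medians over $O(\log(2K/\alpha))$ repetitions gives accuracy $\eta$ at any $K$ prescribed cost levels simultaneously, with probability at least $1-\alpha$.

### 3.2. The Sampling Design

The proof specifies integers $N=O(nH\eta^{-2}\Lambda)$, $k=O((m+nH)\Lambda)$ and $J$, with $2^J=O(n\eta^{-2}\Lambda^2)$.

**Algorithm 1**

*Input:* $p,m,n,\eta$.

*Output:* The observations from which $\hat R$ is computed.

*Heavy Step.* If $H>0$, draw $N$ naive observations.

*Light Step.* Perform $k$ independent replications of the following. For $j=0,\dots,J$, draw $2^{J-j}$ periods independently from $p$, and for each draw take $2^j$ fresh magnitudes from that period. $\square$

The light step examines many periods coarsely and a few periods closely. By the Shapley–Folkman lemma, the light periods together are nearly convex, so their contribution can be read from a Lagrangian dual. That dual is the sum of a known function and a $p$-weighted average of numbers in $[0,1]$, however large the costs may be. We sample only the average.

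The heavy periods cannot be convexified. Helly's theorem reduces them to $\exp(\tilde O(nH))$ convex cases, all of which we evaluate from the same light sample. The union bound over these cases produces the term $n^2H/\eta^2$. The next section shows that this term cannot be avoided in the worst case.

## 4. Limits on Improvement

### 4.1. A Matching Lower Bound

**Theorem 3.** *Let $m\ge9$, $n\ge5$ and $\eta\le c/\log^2m$. There is a structure satisfying Assumption 1, with polytopes $D_t$ and piecewise linear $g_t$ and $f_t(\cdot,\delta)$, on which every $\eta$-accurate procedure has budget at least*

$$
c\,\frac{mn^2}{\eta^3\Lambda^2}.
$$

Let $M^*(m,n,\eta)$ be the least budget that suffices for every structure satisfying Assumption 1, over all $T$ and $p$.

**Corollary 4.** *For the parameters in Theorem 3,*

$$
c\Lambda^{-2}\ \le\ \frac{M^*(m,n,\eta)}{mn^2/\eta^3}\ \le\ C\Lambda^4 .
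$$

The lower bound is a product of three factors. About $m/\eta$ periods store a word of about $mn/\eta$ bits, and the coupling rows force this word to be essentially a codeword. Each bit is compared with a coin that takes about $\eta^{-2}$ flips to read. Each flip is hidden in a separate period that reveals almost nothing until it has been sampled about $n$ times.

**Remark.** The hard instances have risk at least $1/4$, and some coefficients are exponentially large. They can be made to satisfy RDM's assumption that sampled programs are feasible, at the price of one variable per period and one row. Subtract a bounded nonnegative slack from each $f_t$, take total slack as the cost, and set the cost level to zero.

### 4.2. A Uniformly Distributed Time of Disruption

**Theorem 5.** *Let $p_t=1/T$ for all $t$.*

*(i) If $m\ge2$, $C\le T\le cm/\eta$ and $\eta\le c/\log(2nT)$, there is a structure satisfying Assumption 1 on which every $\eta$-accurate procedure has budget at least $c\,nT/(\eta^2\log^3(2nT))$.*

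*(ii) If $T\ge6(m+1)/\eta$, a budget of $Cmn\eta^{-2}\Lambda^4$ suffices for every structure satisfying Assumption 1.*

Part (i) matches Theorem 1 up to logarithmic factors. At the end of its range, the requirement is about $mn/\eta^3$. Lengthening the horizon by a constant factor then reduces it to $\tilde O(mn/\eta^2)$. The change occurs where the duality gap, which is at most $(m+1)/T$, falls below the required accuracy.

### 4.3. Comparing Sampling Strategies

In Example 1 we have $m=n=1$, $D_t=[0,1]$, the row $\sum_tx_t\le T/2$, and $f_t(x_t,\delta)=\delta-x_t$ with $\tilde\delta_t\sim\text{Bernoulli}(q_t)$.

**Theorem 6.** *Consider Example 1 with $\eta\le c$ fixed and $T$ even and sufficiently large.*

*(i) An $\eta$-accurate procedure that fixes the sample sizes $N_1,\dots,N_T$ deterministically has budget greater than $T/4$.*

*(ii) A naive $\eta$-accurate procedure has budget at least $\frac12T^{1-C\eta}$.*

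*(iii) A procedure that, for all $q$, returns with probability at least $3/4$ a plan in $X$ of risk at most $R+\eta$ has budget greater than $T/4$.*

By Theorem 5(ii), randomized stratification handles this example with $\tilde O(\eta^{-2})$ observations. For estimating the frontier, it therefore saves a factor of order at least $T^{1-C\eta}$ over every naive procedure, even though $p$ is uniform.

## 5. Multiple Disruptions

In RDM's two-disruption model, a pair of periods $(t,s)$ is disrupted with probability $p_{t,s}$, and the risk is

$$
\sum_{t<s}p_{t,s}\,\mathbb P\big(\max\{f_t(x_t,\tilde\delta_t),f_s(x_s,\tilde\delta_s)\}>0\ \big|\ t,s\text{ disrupted}\big).
$$

We allow the conditional law of $(\tilde\delta_t,\tilde\delta_s)$ to depend on the pair. A procedure now names a pair and observes both magnitudes. RDM's savings extend to two disruptions, but Theorem 2 does not.

**Theorem 7.** *For every sufficiently large multiple $T$ of $27$, there is a two-disruption structure with $n=1$ and no coupling rows on which every $(1/100)$-accurate procedure has budget at least $cT$.*

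## 6. Conclusion

With one disruption and a known distribution for its time, the cost of estimating the frontier can be bounded in terms of the number of coupling rows instead of the number of periods. For the parameters in Theorem 3, the worst-case budget is $mn^2/\eta^3$ up to logarithmic factors.

Three restrictions deserve emphasis. Our estimator enumerates exponentially many cases. Our accuracy is additive, and we do not determine the best rate for relative accuracy at very small risks. Finally, a model with a balance equation in each period, such as RDM's inventory examples, has $m$ of order $T$, so Theorem 2 gives it no saving. Finding the right rate for such staircase coupling is a natural next problem.

---

# Supplement

We use Helly's theorem, the inequalities of Hoeffding and Pinsker, and two further classical facts.

*Shapley–Folkman lemma.* If $E_t\subset\mathbb R^d$, every point of $\sum_t\operatorname{conv}E_t$ is a sum of points $e_t\in\operatorname{conv}E_t$ with $e_t\in E_t$ for all but at most $d$ indices.

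*John's theorem.* A compact convex set of dimension $d\ge1$ has an affinely equivalent copy in $\mathbb R^d$ that contains the unit ball and lies in the concentric ball of radius $d$.

## Technical Lemmas for the Upper Bounds

**Lemma 8.** *Let $\mathcal X\subset\mathbb R^d$, $d\ge1$, be nonempty, compact and convex, and let $\varphi:\mathcal X\to\mathbb R$ be convex and lower semicontinuous. Let $K_1,\dots,K_N$ be i.i.d. closed convex subsets of $\mathcal X$. Put*

$$
V(x)=\mathbb P(x\notin K_1),\qquad \hat V(x)=\tfrac1N\,|\{j:x\notin K_j\}|,\qquad \mathcal X_I=\mathcal X\cap\bigcap_{j\in I}K_j .
$$

*(a) If $\mathcal X_I\ne\emptyset$, then $\min_{\mathcal X_I}\varphi=\max\{\min_{\mathcal X_{I'}}\varphi:\ I'\subseteq I,\ |I'|\le d\}$.*

*(b) For an absolute constant $C_0\ge1$,*

$$
\mathbb E\Big(\min_{\mathcal X}(\hat V+\varphi)-\min_{\mathcal X}(V+\varphi)\Big)^2\le\frac{C_0\,d\log(2N)}N .
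$$

*Proof.* (a) For nonempty $\mathcal X_I$, let $x_I$ minimize the vector $(\varphi(x),x)$ lexicographically over $\mathcal X_I$. The points of $\mathcal X$ that strictly precede $x_I$ in this order form a convex set $O$, which is disjoint from $\mathcal X_I$. By Helly's theorem, some $d+1$ or fewer of the sets $O$ and $K_j$, $j\in I$, have empty intersection. One of them must be $O$. Hence $x_I=x_{I'}$ for some $I'\subseteq I$ with $|I'|\le d$. Dropping constraints cannot increase the minimum, so (a) follows.

(b) Let $\Delta=\max_I|\hat V(x_I)-V(x_I)|$. By the preceding paragraph, we need only consider the at most $(N+1)^d$ sets with $|I|\le d$. Given $(K_j)_{j\in I}$, the point $x_I$ is fixed and the other sets are i.i.d. Hoeffding's inequality gives

$$
\mathbb P(\Delta>d/N+s)\le2(N+1)^de^{-2Ns^2}.
$$

Integrating, and using $\Delta\le1$, we obtain $\mathbb E\Delta^2\le Cd\log(2N)/N$.

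Let $\hat x$ minimize $\hat V+\varphi$, and set $I=\{j:\hat x\in K_j\}$. Then $\varphi(x_I)\le\varphi(\hat x)$ and $\hat V(x_I)\le\hat V(\hat x)$. If $x^*$ minimizes $V+\varphi$, it follows that

$$
-\Delta\le\min(\hat V+\varphi)-\min(V+\varphi)\le\hat V(x^*)-V(x^*).
$$

The right-hand side has second moment at most $1/(4N)$. $\square$

**Lemma 9.** *Let $Q\subset\mathbb R^m$ be nonempty, compact and convex, and let $0<\epsilon<1$. There is a set $Q_\epsilon\subseteq Q$ of at most $(3m/\epsilon)^m$ points such that $\max_{Q_\epsilon}\Phi\ge\sup_Q\Phi-2\epsilon$ for every concave $\Phi:Q\to[-1,1]$.*

*Proof.* The case of a single point is trivial. Otherwise, put $Q$ in the position given by John's theorem, and let $Q_\epsilon$ be a maximal $\epsilon$-separated subset. Comparing volumes bounds its size by $(1+2m/\epsilon)^m$. For $\lambda\in Q$, some $\lambda'\in Q_\epsilon$ is within $\epsilon$ of $(1-\epsilon)\lambda$. Thus $\lambda'=(1-\epsilon)\lambda+\epsilon v$ with $v\in Q$, and $\Phi(\lambda')\ge\Phi(\lambda)-2\epsilon$. $\square$

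## Proof of Theorem 1

A naive observation $(t,\delta)$ defines the set $\{x\in X:f_t(x_t,\delta)\le0\}$. Apply Lemma 8(b) with $\mathcal X=X$, $d=nT$ and $\varphi=0$, followed by Markov's inequality. $\square$

## Proof of Theorem 2

Set $\epsilon=\eta/6$ and $d=nH$. Choose the parameters of Algorithm 1 as follows.

- $N$ is the least positive integer with $C_0d\log(2N)/N\le\epsilon^2/8$.
- $J$ is the least positive integer with $2^J\ge28C_0n(J+1)^2/\epsilon^2$.
- $k=\big\lceil8\log\big(8(N+1)^d(3m/\epsilon)^m\big)\big\rceil$.

The budget is at most $N+k(J+1)2^J$, which has the stated order.

Let $\mathcal L$ be the set of light periods, so that $p_t\le\epsilon/(m+1)$ on $\mathcal L$. Let $Z$ be the projection of $X$ on the heavy coordinates; it is a single point if $H=0$. For $z\in Z$, put $g_0(z)=\sum_{t\notin\mathcal L}g_t(z_t)$. Let $\rho(z)$ be the least value of $\sum_{t\in\mathcal L}p_tV_t(x_t)$ over the points of $X$ that project to $z$.

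**Step 1: The light risk is nearly convex.** For $t\in\mathcal L$, the set

$$
E_t=\{(g_t(x),v):x\in D_t,\ p_tV_t(x)\le v\le p_t\}
$$

is compact. Hence

$$
\bar\rho(z)=\min\Big\{v:(y,v)\in\sum_{t\in\mathcal L}\operatorname{conv}E_t,\ \ y+g_0(z)\le b\Big\}
$$

is convex and lower semicontinuous on $Z$. We claim that

$$
\bar\rho\le\rho\le\bar\rho+\epsilon. \tag{2}
$$

The first inequality is immediate. For the second, decompose an optimal $(y,v)$ by the Shapley–Folkman lemma. At each of the at most $m+1$ exceptional indices, convexity of $D_t$ and $g_t$ gives $x_t\in D_t$ with $g_t(x_t)\le y_t$. Each such index adds at most $\epsilon/(m+1)$ to the risk.

**Step 2: A dual with a known compact domain.** Fix a nonempty compact convex $Z'\subseteq Z$. Let $\mathcal F$ consist of all $(z,y_0,(x_t,y_t)_{t\in\mathcal L})$ satisfying

$$
z\in Z',\quad g_0(z)\le y_0,\quad x_t\in D_t,\quad g_t(x_t)\le y_t,\quad y_0+\sum_{t\in\mathcal L}y_t=b .
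$$

This set is nonempty and convex. It is compact because the vectors $y_0,y_t$ are bounded below and have a fixed sum. Let $Y_0$, $Y_t$ and $\mathcal F_t$ be its projections on $y_0$, $y_t$ and $(x_t,y_t)$, and put $Y=Y_0+\sum_tY_t$. For $\lambda\in\mathbb R^m$, define

$$
\begin{aligned}
\Phi(\lambda)&=\min_{y\in Y_0}\lambda\cdot y+\sum_{t\in\mathcal L}\ \min_{(x,y)\in\mathcal F_t}\big[p_tV_t(x)+\lambda\cdot y\big]-\lambda\cdot b,\\
\Psi(\lambda)&=\min_{y\in Y}\lambda\cdot(y-b).
\end{aligned}
$$

Both functions are concave. We claim that

$$
\min_{Z'}\rho-\epsilon\le\sup\Phi\le\min_{Z'}\rho. \tag{3}
$$

The upper bound is weak duality. For the lower bound, put

$$
E_t'=\{(y,v):(x,y)\in\mathcal F_t\text{ and }p_tV_t(x)\le v\le p_t\text{ for some }x\}
$$

and $E'=(Y_0\times\{0\})+\sum_t\operatorname{conv}E_t'$. Then $\Phi(\lambda)=\min_{(y,v)\in E'}[v+\lambda\cdot(y-b)]$. Since $E'$ is compact and convex, the minimax theorem gives $\sup\Phi=\min\{v:(b,v)\in E'\}$. The Shapley–Folkman argument of Step 1 turns a minimizer into points $y_0\in Y_0$ and $(x_t,y_t)\in\mathcal F_t$ with $y_0+\sum_ty_t=b$ and light risk at most $v+\epsilon$. Some $z\in Z'$ has $g_0(z)\le y_0$, which proves (3).

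Linear maps and sums of convex sets commute with relative interiors (Rockafellar 1970, Theorem 6.6 and Corollary 6.6.2). Applying this to a relative interior point of $\mathcal F$ shows that $b$ is in the relative interior of $Y$. Therefore

$$
Q=\{\lambda\in\operatorname{span}(Y-b):\Psi(\lambda)\ge-1\}
$$

is compact and convex, and it contains $0$. It depends only on the structure and on $Z'$.

We have $\Psi\le0$ and $\Psi\le\Phi\le\Psi+1$. Thus $\Phi$ maps $Q$ into $[-1,1]$, while $\Phi<0\le\Phi(0)$ on the rest of $\operatorname{span}(Y-b)$. Projecting $\lambda$ orthogonally on this span does not change $\Phi(\lambda)$. Lemma 9 now gives

$$
\sup\Phi-2\epsilon\le\max_{Q_\epsilon}\Phi\le\sup\Phi. \tag{4}
$$

**Step 3: Estimating the dual.** Fix $\lambda$. For $t\in\mathcal L$ and $x$ in the projection of $\mathcal F_t$, define

$$
\varphi_t(x)=\frac1{p_t}\Big(\min\{\lambda\cdot y:(x,y)\in\mathcal F_t\}-\min_{y\in Y_t}\lambda\cdot y\Big).
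$$

This known function is convex and lower semicontinuous, with minimum zero. Hence $u_t=\min(V_t+\varphi_t)$ lies in $[0,1]$, and

$$
\Phi(\lambda)=\Psi(\lambda)+\sum_{t\in\mathcal L}p_tu_t .
$$

Let $\hat u_{t,j}\in[0,1]$ be the same minimum with $V_t$ replaced by its empirical version from $2^j$ observations. For heavy $t$, set $u_t=\hat u_{t,j}=0$. With $a=C_0n(J+1)$, Lemma 8(b) gives $\mathbb E(\hat u_{t,j}-u_t)^2\le a2^{-j}$ for $j\le J$.

For a period $t$ drawn at level $j$ of the light step, put $\xi_0=\hat u_{t,0}$ if $j=0$, and $\xi_j=\hat u_{t,j}-\hat u_{t,j-1}$ otherwise. The subtracted term uses the first half of the observations. Then $\mathbb E\xi_j^2\le6a2^{-j}$.

In one replication, average the $2^{J-j}$ copies of $\xi_j$, sum over $j$, and add $\Psi(\lambda)$. The expectations telescope, so this estimate of $\Phi(\lambda)$ has squared bias at most $a2^{-J}$. Its variance is at most $6a(J+1)2^{-J}$. Its mean squared error is therefore at most $\epsilon^2/4$, and it is within $\epsilon$ with probability at least $3/4$. The median $\hat\Phi(\lambda)$ of the $k$ replications is within $\epsilon$ except with probability at most $e^{-k/8}$.

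Set $\hat\rho(Z')=\max_{Q_\epsilon}\hat\Phi$. By (2)–(4) and a union bound,

$$
\mathbb P\Big(\big|\hat\rho(Z')-\min_{Z'}\bar\rho\big|>4\epsilon\Big)\le(3m/\epsilon)^me^{-k/8}\le\frac1{8(N+1)^d}. \tag{5}
$$

If $H=0$, report $\hat\rho(Z)$; then (2) and (5) finish the proof.

**Step 4: The heavy periods.** Suppose $H>0$. If observation $j$ of the heavy step is $(t,\delta)$, let $K_j=\{z\in Z:f_t(z_t,\delta)\le0\}$ when $t$ is heavy, and $K_j=Z$ otherwise. In the notation of Lemma 8, with $\mathcal X=Z$, we have $R=\min_Z(V+\rho)$. Put $R'=\min_Z(\hat V+\bar\rho)$. By (2) and Lemma 8(b), $|R'-R|\le2\epsilon$ with probability at least $7/8$.

Grouping points by the sets $K_j$ that contain them, and using Lemma 8(a), gives

$$
R'=\min_{I:\,Z_I\ne\emptyset}\Big[1-\frac{|I|}N+\max_{I'\subseteq I,\ |I'|\le d}\ \min_{Z_{I'}}\bar\rho\Big].
$$

Define $\hat R$ by replacing each $\min_{Z_{I'}}\bar\rho$ in this formula with $\hat\rho(Z_{I'})$. There are at most $(N+1)^d$ such sets, and they are independent of the light step. By (5), $|\hat R-R'|\le4\epsilon$ with probability at least $7/8$. Hence $|\hat R-R|\le6\epsilon=\eta$ with probability at least $3/4$. $\square$

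## Technical Lemmas for the Lower Bounds

We use the following *testing principle*. Fix a structure and two prior distributions on the laws of the magnitudes. Suppose $R\le R_0$ with probability at least $0.9$ under one prior, and $R>R_0+2\eta$ with probability at least $0.9$ under the other. For an $\eta$-accurate procedure, the event $\hat R\le R_0+\eta$ then has probability at least $0.675$ under the first and at most $0.325$ under the second. So the two laws of its transcript are more than $1/4$ apart in total variation.

**Codes.** Write $\operatorname{ent}$ for the binary entropy function and $d_{\rm H}$ for Hamming distance. For each $\ell\ge1$, there is a binary linear code of length $\ell$, dimension $\lceil\ell/6\rceil$ and minimum weight at least $\ell/4$. This is the Gilbert–Varshamov bound. A maximal linear code of that minimum weight has covering radius below $\ell/4$, so its dimension is at least $(1-\operatorname{ent}(1/4))\ell>\ell/6$. Let $\Gamma_\ell$ be a $0$–$1$ generator matrix of such a code.

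Given positive integers $r$ and $w$, put $L=rw$, $A=\Gamma_r$ and $B=\Gamma_w$. These matrices have $r'=\lceil r/6\rceil$ and $w'=\lceil w/6\rceil$ rows. Define

$$
\mathcal C=\{\sigma\in\{0,1\}^{r\times w}:A\sigma B^{\mathsf T}\equiv0\pmod2\}.
$$

This code has codimension $r'w'\ge L/36$. Its dual consists of the matrices $A^{\mathsf T}SB$ over $\mathbb F_2$. A nonzero such matrix has at least $w/4$ nonzero columns, each of weight at least $r/4$. Consequently, any fewer than $L/16$ entries of a uniform element of $\mathcal C$ are independent fair bits.

We draw a hidden matrix $\sigma^*$ uniformly from $\mathcal C$ in the *planted* case, and uniformly from $\{0,1\}^{r\times w}$ in the *null* case. A flip of coin $(i,l)$ is a bit that equals $\sigma^*_{il}$ with probability $1/2+\beta$. Given $\sigma^*$, all flips are independent.

**Lemma 10.** *There is an absolute $c_0>0$ such that, for $0<\beta\le1/4$, every adaptive strategy using at most $c_0L/\beta^2$ flips has planted and null transcripts within $1/10$ in total variation.*

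*Proof.* Let $N_0=\lfloor c_1/\beta^2\rfloor$, and let $P_e$ be the law of $N_0$ flips when the hidden bit is $e$. The Kullback–Leibler divergence per flip is at most $16\beta^2$. By Pinsker's inequality, the distance $\mu$ between $P_0$ and $P_1$ is at most $\sqrt{8c_1}$. Choose $c_1$ so that this is at most $1/320$, and set $c_0=c_1/32$.

Write $P_e=(1-\mu)P_*+\mu P_e'$, where $P_*$ does not depend on $e$. To simulate the coins, mark each independently with probability $\mu$. Draw the first $N_0$ flips of an unmarked coin from $P_*$, and those of a marked coin from $P'_e$. The simulation needs a hidden bit only if its coin is marked or is flipped more than $N_0$ times.

At most $c_0L/(\beta^2(N_0+1))\le L/32$ coins are flipped that often. With probability at least $9/10$, fewer than $L/32$ are marked. Given such a marking, the simulation reads fewer than $L/16$ entries of $\sigma^*$. Every sequence of answers to those reads has the same probability in both cases. $\square$

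Let $\kappa$ be an $r'\times w'$ matrix and $\theta$ an integer. The *linking equations* in the real variables $(\sigma,\kappa)$ are

$$
\sum_{l=1}^{w'}\theta^l\big[(A\sigma B^{\mathsf T})_{jl}-2\kappa_{jl}\big]=0,\qquad j=1,\dots,r'. \tag{6}
$$

Call an index $i\le r$ *proper* if row $\sigma_i$ is binary and, when $i\le r'$, the entries of row $\kappa_i$ are nonnegative integers with at most $\lceil\log_2(L+1)\rceil$ binary digits. Every $\sigma\in\mathcal C$ solves (6) with all indices proper, on taking $\kappa=A\sigma B^{\mathsf T}/2$. The next lemma shows that a few arbitrary real rows do not defeat these equations.

**Lemma 11.** *There is an absolute $\gamma\in(0,1/4)$ such that, whenever $L\ge360$, some integer $\theta$ has the following property. With probability at least $31/32$ in the null case, every solution of (6) and every set $F$ of at most $\gamma r$ indices containing all the improper ones satisfy*

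$$
\sum_{i\notin F}d_{\rm H}(\sigma_i,\sigma_i^*)\ge\gamma L. \tag{7}
$$

*Proof.* Obtain $(\sigma^\circ,\kappa^\circ)$ by setting the rows in $F$ to zero. Let $v_l\in\mathbb Z^{r'}$ be column $l$ of $A\sigma^\circ B^{\mathsf T}-2\kappa^\circ$. Let $U_F$ be the real span of the columns of $A$ indexed by $F$ and the unit vectors indexed by $F\cap\{1,\dots,r'\}$. Then $\dim U_F\le2|F|$, and (6) implies $\sum_l\theta^lv_l\in U_F$.

There are finitely many possible triples $(F,\sigma^\circ,\kappa^\circ)$. If a triple has some $v_l\notin U_F$, then $\sum_l\theta^lv_l$ is a nonzero polynomial in $\theta$ modulo $U_F$, and it has finitely many roots. Choose $\theta$ to avoid all these roots. Every solution then has $v_l\in U_F$ for all $l$.

The group $U_F\cap\mathbb Z^{r'}$ is free of rank at most $2|F|$, so it has at most $4^{|F|}$ residues modulo $2$. For each $F$, the matrix $A\sigma^\circ B^{\mathsf T}$ therefore has at most $4^{\gamma L}$ possible residues. Each residue determines a coset of $\mathcal C$, and there are at most $2^{\operatorname{ent}(\gamma)r}$ choices of $F$. Hence $\sigma^\circ$ belongs to a fixed set of size at most $2^{L(\operatorname{ent}(\gamma)+2\gamma+1-1/36)}$.

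If (7) fails, then $\sigma^*$ is within distance $2\gamma L$ of this set. That event has probability at most

$$
2^{L(\operatorname{ent}(\gamma)+2\gamma+\operatorname{ent}(2\gamma)-1/36)}\le2^{-L/72}\le1/32
$$

for sufficiently small $\gamma$. $\square$

**Storage periods.** In a *storage period*, $D_t\subset[0,1]^n$ is the convex hull of the code generated by $\Gamma_n$. The magnitude is a pair $(j,e)$, with $j$ uniform on $\{1,\dots,n\}$ and $e$ an independent fair bit, and $f_t(x,(j,e))=|x_j-e|$. Thus

$$
V_t(x)=\frac12+\frac{|\{j:0<x_j<1\}|}{2n}.
$$

A codeword has risk $1/2$. Any other point of $D_t$ mixes at least two codewords, so it has at least $n/4$ fractional coordinates and risk at least $5/8$. We then call the period *fractional*.

Choose $\lceil n/6\rceil$ coordinates on which the codewords take all binary patterns, and call them *cells*. We arrange storage periods in $r$ blocks of $G$ periods. The cells of block $i$ hold $\sigma_i$ and, if $i\le r'$, the binary digits of $\kappa_i$. This takes at most $Cw\log(2L)$ cells, and it makes (6) linear in the decisions. For a plan $x$, let $F(x)$ be the set of blocks containing a fractional period. Every index outside $F(x)$ is proper.

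## Proof of Theorem 3

**Step 1: Parameters.** Put

$$
r=\lfloor m/9\rfloor,\qquad G=\Big\lfloor\frac{\gamma}{48\eta}\Big\rfloor,\qquad w=\Big\lfloor\frac{c_2n}{\eta\Lambda^2}\Big\rfloor,\qquad\beta=\frac{12\eta}\gamma,\qquad q=n-4,
$$

where $c_2$ is a small absolute constant. Since $\Lambda^2\le2\log^2m+2\log^2(2n/\eta)$, the hypothesis on $\eta$ ensures $G\ge1$, $\beta\le1/4$ and $w\ge360$ once $c$ is small enough. Create $r$ blocks of $G$ storage periods, each period having probability $1/(2rG)$, and impose (6).

**Step 2: Squaring.** For $\omega\in\mathbb R^w$, let $z(\omega)=\sum_l2^{l-1}\omega_l$. Multiplication of $w$-bit integers has Boolean circuits of size $O(w\log w\log\log w)$ (Schönhage and Strassen 1971). In each block, represent such a circuit, built from NAND gates, that computes $z(\sigma_i)^2$ from $\sigma_i$.

Give each gate an output cell $o$ and an auxiliary cell $o'$. For binary inputs $e_1,e_2$ and binary $o$, the equation

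$$
e_1+e_2+2o-o'-2=0
$$

has a binary solution $o'$ exactly when $o$ is the NAND of the inputs. Multiply the equations of the block by distinct powers of $4$, add them, and impose the resulting single equation. On binary cells, each left-hand side is an integer of absolute value at most $3$. The sum therefore vanishes only if every term does.

Let $z_i'$ be the linear form that reads the circuit's output as a binary number. Then $z_i'=z(\sigma_i)^2$ for $i\notin F(x)$. A block uses at most $Cw\Lambda^2$ cells in total, which is at most $Gn/6$ for small $c_2$.

**Step 3: Probe periods.** For each coin $(i,l)$, create $P$ *probe periods*, each of probability $1/(2LP)$. The decision in a probe is $(a,a',s,\pi)$, where

$$
(a,a',s)\in\operatorname{conv}\{(z(\omega),z(\omega)^2,\omega_l):\omega\in\{0,1\}^w\}.
$$

The component $\pi$ is a real polynomial of degree at most $q$, with $\pi(0)\in[0,1]$ and its other coefficients in $[-W,W]$. The dimension is $q+4=n$. The integers $P$ and $W$ are chosen below.

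Each probe has a hidden polynomial $\pi^*$. Its magnitude is $(j,e)=(j,\pi^*(j))$, with $j$ uniform on $\{1,\dots,2q\}$, and $f_t=|\pi(j)-e|$. The probe's risk is zero if $\pi=\pi^*$ and at least $1/2$ otherwise.

Let $\langle\cdot\rangle_i$ denote the average over the $wP$ probes with first index $i$. Impose

$$
\langle a\rangle_i=z(\sigma_i),\qquad\langle a'\rangle_i=z_i',\qquad\langle|\pi(0)-s|\rangle_i\le\tfrac12-\beta+\tfrac12\gamma\beta. \tag{8}
$$

Each block accounts for at most four equations and one inequality, hence at most nine rows. Add zero rows to reach $m$. The structure is feasible, as we see by taking $\sigma=0$ and all $\pi=0$.

**Step 4: The priors.** Draw $\sigma^*$ in the planted or the null manner. In each probe attached to $(i,l)$, let $y=\pi^*(0)$ be a fresh flip of that coin. Draw the other coefficients of $\pi^*$ independently and uniformly from $[-W,W]$.

Let $\mathcal E$ be the event that, for every coin, the fraction of its probes with $y\ne\sigma^*_{il}$ is within $\gamma\beta/2$ of $1/2-\beta$. Choose $P$ so that $\mathbb P(\mathcal E)\ge0.99$.

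**Step 5: The values are separated.** In the planted case, store $\sigma=\sigma^*$ with the correct $\kappa$ and gate values. In each probe, use $\pi=\pi^*$ and the vertex corresponding to $\sigma_i^*$. On $\mathcal E$ this plan is feasible and has risk $1/4$. Thus $R\le1/4$ with probability at least $0.99$.

In the null case, suppose that $\mathcal E$ and the conclusion of Lemma 11 hold. This has probability greater than $0.9$. Let $x$ be feasible and put $F=F(x)$. The storage periods always contribute at least $1/4$ to the risk. If $|F|>\gamma r$, they contribute at least

$$
\frac14+\frac{\gamma r}{16rG}\ge\frac14+3\eta .
$$

Suppose instead that $|F|\le\gamma r$, and let $i\notin F$. Every probe has $a'\ge a^2$, with equality only at a vertex of its polytope. By (8),

$$
z(\sigma_i)^2=\langle a\rangle_i^2\le\langle a^2\rangle_i\le\langle a'\rangle_i=z(\sigma_i)^2 .
$$

Equality holds throughout. Every probe attached to $(i,l)$ is therefore at the vertex with $a=z(\sigma_i)$, and it has $s=\sigma_{il}$.

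Put $\Delta_i=d_{\rm H}(\sigma_i,\sigma_i^*)/w$. On $\mathcal E$,

$$
\langle|y-s|\rangle_i\ge\tfrac12-\beta+2\beta\Delta_i-\tfrac12\gamma\beta .
$$

The last constraint in (8) then gives $\langle|\pi(0)-y|\rangle_i\ge2\beta\Delta_i-\gamma\beta$. Since $|\pi(0)-y|\le1$, at least this fraction of these probes have $\pi\ne\pi^*$. By (7), the probes contribute risk at least

$$
\frac1{4r}\sum_{i\notin F}(2\beta\Delta_i-\gamma\beta)\ge\frac{\gamma\beta}4=3\eta .
$$

In either case the risk of $x$ is at least $1/4+3\eta$, and so $R\ge1/4+3\eta$.

**Step 6: The transcripts are close.** For each probe, generate in advance the sequence of evaluation points $j$. Let $S$ consist of its first $q$ distinct values. If $v$ is the vector of nonconstant coefficients of $\pi^*$, the values of $\pi^*$ on $S$ are $y\mathbf1+M_Sv$. Here $M_S=(j^h)_{j\in S,\,1\le h\le q}$ is invertible.

Replace $v$ by $v-yM_S^{-1}\mathbf1$ in every probe. There are finitely many probes and finitely many possible shifts, and none of the shifts depends on $W$. For large $W$, the replacement changes the joint law of all these random variables by at most $0.01$ in total variation, under either prior.

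After the replacement, the values on $S$ are $M_Sv$, which do not involve $y$. A simulation thus needs a probe's flip only after the probe has been sampled more than $q$ times. It needs no flips for storage periods. A procedure with budget $M$ can therefore be simulated with at most $M/(q+1)$ flips.

If $M/(q+1)\le c_0L/\beta^2$, Lemma 10 puts the original transcripts within $0.12$ of each other. This contradicts the testing principle. Hence

$$
M>\frac{c_0(q+1)rw}{\beta^2}\ge c\,\frac{mn^2}{\eta^3\Lambda^2}.\qquad\square
$$

Corollary 4 follows by combining Theorems 2 and 3.

## Proof of Theorem 5

Part (ii) is Theorem 2 with $H=0$.

For (i), let $\Lambda'=\log(2nT)$, and put

$$
G=\min\Big\{T,\Big\lfloor\frac\gamma{48\eta}\Big\rfloor\Big\},\qquad r=\lfloor T/G\rfloor,\qquad w=\lfloor c_3nG/\Lambda'\rfloor,\qquad\beta=\frac{3\eta nT}{2\gamma L}.
$$

Choose $c_3$ small enough that $\sigma_i$ and $\kappa_i$ fit in one block. For suitable $c$ and $C$, the hypotheses give $w\ge360$. Since $rG\ge T/2$, we have $L\ge c_3nT/(4\Lambda')$, and hence $\beta\le1/4$ for small $c$. Also, either $r=1$ or $r\le96\eta T/\gamma$, so $2r\le m$.

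Create $r$ blocks of $G$ storage periods, give the remaining periods $f_t\equiv0$, and impose only (6). Modify the magnitudes as follows: when the sampled coordinate $j$ is the cell holding $\sigma_{il}$, let $e$ be a fresh flip of coin $(i,l)$. Each observation uses at most one flip.

The risk is $1/(nT)$ times the sum, over all storage coordinates, of $\mathbb P(e\ne x_j\mid j)$. The least value of a term is $1/2-\beta$ at a cell of $\sigma$, and $1/2$ elsewhere. A fractional coordinate exceeds its least value by at least $1/2$. A binary cell with $\sigma_{il}\ne\sigma_{il}^*$ exceeds it by $2\beta$.

Let $R_0=(rGn/2-\beta L)/(nT)$. In the planted case, storing $\sigma^*$ shows that $R=R_0$. In the null case, assume the conclusion of Lemma 11. A plan with $|F(x)|>\gamma r$ exceeds $R_0$ by at least $\gamma r/(8T)\ge\gamma/(16G)\ge3\eta$. By (7), any other feasible plan exceeds it by at least $2\beta\gamma L/(nT)=3\eta$.

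Lemma 10 and the testing principle give $M>c_0L/\beta^2\ge c\,nT/(\eta^2\Lambda'^3)$. $\square$

## Proof of Theorem 6

(i) If the budget is at most $T/4$, at least $3T/4$ periods are never sampled. The instance $q\equiv0$ has $R=0$. Setting $q_t=1$ on the unsampled periods gives $R\ge1/4$ and leaves the observations unchanged.

(ii) For every even $\ell\ge2$, there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $\ell$ and whose first absolute moments differ by at least $c_4/\ell$. This is Lemma 1 of Cai and Low (2011), combined with Bernstein's lower bound for the polynomial approximation of $|s|$.

Under prior $i$, let $q_t=(1+s_t)/2$ with $s_t$ i.i.d. from $\nu_i$. As $T\to\infty$, the trimmed mean $R$ converges in probability to $\frac14-\frac14\int|s|\,d\nu_i$. Let $\ell$ be the largest even integer not exceeding $c_4/(12\eta)$. The two limits then differ by at least $3\eta$.

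Condition on the sampled periods. If none occurs more than $\ell$ times, the observations have the same law under both priors. Some period occurs more often with probability at most $M^{\ell+1}/T^\ell$. This is at most $1/8$ when $M\le\frac12T^{1-1/(\ell+1)}$, and the testing principle applies.

(iii) Pair the periods. In each pair, independently and uniformly choose one period to have $q_t=1$, and give the other $q_t=0$. Let $S^*$ be the set of chosen periods. Then $R=0$.

A feasible plan protects the set $S=\{t:x_t=1\}$, where $|S|\le|S^*|$. Its risk is $|S^*\setminus S|/T\ge|S^*\triangle S|/(2T)$. With budget at most $T/4$, at least $T/4$ pairs are unobserved. Given the transcript, their contributions to $|S^*\triangle S|$ are independent, lie in $[0,2]$, and have mean $1$. The risk therefore exceeds $1/10$ with probability tending to one. $\square$

## Proof of Theorem 7

We adapt the parity construction of Bogdanov et al. (2002). Let $T=27v$. Take three classes of $v$ variables over $\mathbb F_2$, and $24v$ equations. The left-hand side of each equation is the sum of one uniformly chosen variable from each class, with all choices independent.

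If $j$ left-hand sides sum to zero, then $j$ is even and they use at most $j/2$ variables from each class. For $j\le v$, the expected number of such sets is at most

$$
\binom{24v}j\left[\binom v{j/2}\Big(\frac j{2v}\Big)^j\right]^3\le\big(104\sqrt{j/v}\big)^j .
$$

The sum over $1\le j\le10^{-5}v$ is less than one. We may therefore fix a system in which any $10^{-5}v$ or fewer left-hand sides are linearly independent.

Create a period with $D_s=[0,1]$ for each variable and a period with $D_t=[0,7]$ for each equation. In all periods, let $f(x,\delta)=|x-\delta|$. The disrupted pair is uniform over the incident equation–variable pairs. Given such a pair $(t,s)$, let $\tilde\delta_t$ be uniform over the four assignments satisfying equation $t$, encoded in $\{0,\dots,7\}$. Let $\tilde\delta_s$ be the value that this assignment gives to variable $s$.

A plan withstands the pair with probability $1/4$ if $x_t$ encodes a satisfying assignment that agrees with $x_s$, and with probability zero otherwise.

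Under the first prior, generate the right-hand sides from a uniform assignment of the variables. Then $R=3/4$.

Under the second prior, choose the right-hand sides uniformly. Except with probability at most $2^{3v}e^{-3v}$, every assignment violates at least a quarter of the equations. Rounding a fractional $x_s$ to $0$ or $1$ cannot increase the risk. For each violated equation, at least one of its three pairs is withstood with probability zero. Hence $R\ge3/4+1/48$.

An observation depends on only one right-hand side. Any $10^{-5}v$ or fewer right-hand sides are independent fair bits under both priors. A procedure with budget at most $10^{-5}v$ therefore has the same transcript law under both. Since $1/48>2/100$, the testing principle completes the proof. $\square$
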